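# The Optimal Sample–Communication Trade-off in Decentralized Nonconvex Optimization with Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ agents that minimize the average of their smooth nonconvex losses over a row-stochastic network, using stochastic gradients with a bounded $p$th central moment, $p\in(1,2]$. Wang, Liu and Luo attain the optimal sample complexity with $O(L\Delta\epsilon^{-2}\ln(n\kappa)/(1-\beta))$ communication rounds, where $1-\beta$ is the spectral gap and $\kappa$ is the skewness of the network. We show that, for large networks and small $\epsilon$, the minimax number of rounds with $M$ times the optimal number of samples is

$$\Theta\left(\frac{L\Delta}{(1-\beta)\epsilon^2}\Big(1+\ln\kappa+\frac{\ln n}{\ln M}\Big)\right).$$

In particular, oversampling by any fixed positive power of $n$ removes the factor $\ln n$. Our algorithm sends $O(1)$ vectors per link and round. Our lower bound covers all randomized algorithms, with unlimited messages and adaptive allocation of samples among agents and rounds.

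## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),$$

where agent $i$ of a directed network has access to noisy gradients of an $L$-smooth, possibly nonconvex function $f_i$. The noise has $p$th moment at most $\sigma^p$ for some $p\in(1,2]$. Starting from a point with objective gap at most $\Delta$, the agents seek $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$. We write

$$q=\frac p{p-1},\qquad T=\frac{L\Delta}{\epsilon^2},\qquad S=\Big(\frac\sigma\epsilon\Big)^q .$$

Even a single machine needs $\Omega(TS)$ samples [12, 23]. The main theorem of Wang, Liu and Luo [20] states that their method DNSGD-PD matches this bound on row-stochastic networks with $\tilde O(T/(1-\beta))$ rounds. Their parameters amount to $O(T(n+S))$ samples and order $T\ln(n\kappa)/(1-\beta)$ rounds. The known communication lower bound is $\Omega(T(1+\ln\kappa)/(1-\beta))$ [11], which is smaller by a factor of up to $\ln n$.

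We close this gap for every sample budget above a constant multiple of $TS$.

* For every $M\ge1$, we give an algorithm that uses $O(T(n+MS))$ samples and replaces $\ln n$ by $\ln n/\ln(2M)$. With $M=n^a$ and any fixed $a>0$, it attains the lower bound of [11]. If $S\le n^{1-a}$, it does so with the same order of samples as DNSGD-PD.
* We prove that the term $\ln n/\ln(2M)$ is necessary. For small $\epsilon$, the known sample and communication lower bounds therefore cannot be attained together, and our trade-off is the best possible improvement of the theorem of [20] in its parameters.

**Table 1.** Bounds for row-stochastic networks. Constants may depend on $p$, and additive start-up terms are omitted.

| Result | Samples | Communication rounds |
|---|---|---|
| DNSGD-PD [20] | $O(T(n+S))$ | $O\big(\frac{T}{1-\beta}(1+\ln\kappa+\ln n)\big)$ |
| Theorem 1 | $O(T(n+MS))$ | $O\big(\frac{T}{1-\beta}(1+\ln\kappa+\frac{\ln n}{\ln 2M})\big)$ |
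| Lower bound for linear-span methods [11] | unlimited | $\Omega\big(\frac{T}{1-\beta}(1+\ln\kappa)\big)$ |
| Lower bound for all methods (Theorem 3) | at most $MTS$ | $\Omega\big(\frac{T}{1-\beta}(1+\ln\kappa+\frac{\ln n}{\ln 2M})\big)$ |

## 2 Related Work

Under bounded variance, upper and lower bounds that agree up to logarithms were obtained by Lu and De Sa [13] and Yuan et al. [22] for undirected networks, and by Liang et al. [11] for row-stochastic networks. Chen, Wei and Luo [4] adapt batch sizes to the agents' noise levels, still with a factor $\ln n$ in the rounds per iteration. Tyurin and Richtárik [19] study running time under bounded computation speeds. Their heterogeneous bound involves the diameter, but they require only the average $f$ to be smooth. Gradient tracking with random gossip or sampled devices appears in [8, 16].

For heavy-tailed noise, Yu, Jakovetić and Kar [21] combine normalization with gradient tracking, and [20] adds linear speedup and directed networks. Armacki, Cai and Sayed [2] have since obtained linear speedup for clipped decentralized SGD. They assume a heterogeneity bound and communicate after every sample. To our knowledge, the trade-off proved here is new even for $p=2$.

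Our algorithm starts from the normalized gradient tracking of [20, 21] and restarts it from a global gradient estimate, as SVRG does [10]. Evaluating a distributed algorithm only on the ancestors of one output is an idea of Parnas and Ron [15]. Our lower bound borrows chains, random rotations and soft projections from [3], and rare-event noise from [1, 23]. Its new ingredient is a chain of tensor squares that detects where the samples were drawn. Other borrowed tools are credited where they appear.

## 3 Preliminaries

### 3.1 Notations

The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_2$ is spectral. For a possibly random matrix $Y$ with rows $y_1,\dots,y_n$, put

$$\bar y=\frac1n\sum_i y_i,\qquad \|Y\|_{\rm rms}=\Big(\frac1n\mathbb E\|Y\|^2\Big)^{1/2},\qquad \operatorname{dev}(Y)=\|Y-\mathbf 1\bar y\|_{\rm rms}.$$

The uniform distribution on $[n]$ is $\mu$. The letters $c,C$ denote positive universal constants. A subscript $p$, as in $C_p$ or $O_p$, allows dependence on $p$.

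### 3.2 Problem Setting

We use the assumptions of [20].

**Assumption 1.** The matrix $A=[a_{ij}]$ is nonnegative, row-stochastic and irreducible, with positive diagonal. Agent $j$ can send to agent $i$ exactly when $a_{ij}>0$.

Let $\pi$ be the stationary distribution of $A$ and $\kappa=\max_i\pi_i/\min_i\pi_i$. Let $\beta<1$ be the operator norm of $A-\mathbf 1\pi^\top$ on $L^2(\pi)$. A message from $j$ needs $\operatorname{dist}(j,i)=\min\{k\ge0:[A^k]_{ij}>0\}$ rounds to reach $i$. By Lemma 6, the diameter $D=\max_{i,j}\operatorname{dist}(j,i)$ satisfies

$$D\le 1+\frac{\ln(n\kappa)}{1-\beta}.\tag{1}$$

**Assumption 2.** Each $\nabla f_i$ is $L$-Lipschitz, and the common initial point satisfies $f(x_0)-\inf f\le\Delta$.

**Assumption 3.** An oracle call by agent $i$ at $x$ uses a fresh independent sample and returns a vector $g$ with $\mathbb Eg=\nabla f_i(x)$ and $\mathbb E\|g-\nabla f_i(x)\|^p\le\sigma^p$.

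An *algorithm with $R$ rounds and $N$ samples* runs in periods $0,\dots,R$. Within a period, each agent makes any number of adaptive oracle calls. Between periods, it sends arbitrary messages along its outgoing links. The total number of calls never exceeds $N$. The agents know $A$ and the problem parameters, and they share a random seed.

The algorithm *solves the problem* if, on every instance in every dimension, each agent outputs a point $\hat x_i$ with $\mathbb E\|\nabla f(\hat x_i)\|\le\epsilon$. We assume $T\ge1$.

## 4 The Algorithm and Main Results

If $S$ samples are divided equally among the agents, each local estimate can have error of order $n^{1/q}\epsilon$. Gossip reduces this to $\epsilon$ in about $\ln n/(1-\beta)$ rounds. If every agent drew $S$ samples, a constant contraction per iteration would suffice, but the sample cost would grow by a factor $n$.

We design a method of the second kind in which each agent reads from only two random agents per iteration. The state of one agent after $m$ iterations then depends on at most $3^m$ agents, and only those agents need to sample.

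The first step removes the skewness of the network. Set

$$K=3\left\lceil\frac{\ln(3\sqrt\kappa)}{1-\beta}\right\rceil .$$

**Lemma 1.** There are row-stochastic matrices $B_1,\dots,B_K$, supported on the support of $A$, such that $W=B_1\cdots B_K$ is doubly stochastic and $\|W-\mathbf 1\mu^\top\|_2\le1/3$. Moreover, every entry of $\mu^\top B_1\cdots B_r$ is at most $2\kappa^2/n$ for $0\le r\le K$.

Next we make $W$ sparse. Call an integer $m\ge1$ *admissible* if $m=1$ or $\max\{3^m,\kappa\}\le n^{1/4}$.

**Lemma 2.** For admissible $m$, there is a random map $\phi:[n]\to[n]$ with the following properties. Let $\phi'$ be an independent copy, and define $P$ by $[PY]_i=(y_{\phi(i)}+y_{\phi'(i)})/2$. For every deterministic $Y$:

(a) $\|PY-\mathbf 1\bar y\|_{\rm rms}\le\frac34\operatorname{dev}(Y)$.

(b) $\mathbb E[\mu^\top PY]=\bar y$ and $\mathbb E\|\mu^\top PY-\bar y\|^2\le\operatorname{dev}(Y)^2/m$.

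(c) If $|\mathcal A|\le3^{m-1}$, every agent $i\in\mathcal A$ can obtain $[PY]_i$ within $3K$ rounds. Only the rows indexed by $\phi(\mathcal A)\cup\phi'(\mathcal A)$ are needed, and each agent broadcasts at most two rows per round.

We handle heavy tails by a median-type selection in the spirit of [14]. To compute $\mathrm{Est}_i(x)$, agent $i$ forms three independent averages of $b$ stochastic gradients at $x$ and returns a member of the closest pair.

**Lemma 3.** $\big(\mathbb E\|\mathrm{Est}_i(x)-\nabla f_i(x)\|^2\big)^{1/2}\le11\sigma b^{-1/q}$.

**Algorithm 1 (normalized gradient tracking on ancestor sets).** The inputs are $z_0=x_0$, a step size $\eta$, a batch size $b$, an admissible $m$ and a number of epochs $J$. Epoch $e=0,\dots,J-1$ proceeds as follows.

1. Every agent averages $\lceil b/n\rceil$ stochastic gradients at $z_e$. The exact mean $\hat g$ of these averages is collected along a shortest-path tree and broadcast.
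2. From the shared seed, draw independently a uniform agent $I$ and pairs $(\phi_t,\phi'_t)$, $0\le t<m$, as in Lemma 2. Let $P_t$ be their matrices. Put
$$\mathcal A_m=\{I\},\qquad \mathcal A_t=\mathcal A_{t+1}\cup\phi_t(\mathcal A_{t+1})\cup\phi_t'(\mathcal A_{t+1}).$$
3. Each $i\in\mathcal A_0$ sets $x_{0,i}=z_e$, $v_{0,i}=\hat g$ and $g_{0,i}=\mathrm{Est}_i(z_e)$.
4. For $t=0,\dots,m-1$, let $u_{t,j}=v_{t,j}/\|v_{t,j}\|$, with $0/0=0$. Each $i\in\mathcal A_{t+1}$ computes
$$x_{t+1,i}=[P_t(X_t-\eta U_t)]_i,\qquad g_{t+1,i}=\mathrm{Est}_i(x_{t+1,i}),\qquad v_{t+1,i}=[P_tV_t]_i+g_{t+1,i}-g_{t,i}.$$
5. Agent $I$ broadcasts $z_{e+1}=x_{m,I}$.

The output $\hat x$, which is broadcast to all agents, is $x_{t,I}$ for a uniformly chosen epoch and a uniform $t\in\{0,\dots,m-1\}$.

For the analysis, imagine that all agents execute steps 3 and 4. This *virtual process* agrees with the algorithm on every row that the algorithm computes, and it is independent of $I$. The next two lemmas concern one epoch of it, conditionally on $z_e$. They assume $b\ge(11\sigma/(L\eta))^q$.

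**Lemma 4.** For $0\le t\le m$,

$$\operatorname{dev}(X_t)\le3\eta,\qquad \frac1n\sum_i\mathbb E\|v_{t,i}-\nabla f(\bar x_t)\|\le78L\eta .$$

For $t<m$ we also have $\mathbb E\|\bar x_{t+1}-\bar x_t\|^2\le16\eta^2$.

**Lemma 5.** $\displaystyle \eta\sum_{t<m}\mathbb E\|\nabla f(x_{t,I})\|\le f(z_e)-\mathbb Ef(z_{e+1})+172\,mL\eta^2$.

An epoch thus makes $m$ descent steps with three global operations and $O(n+3^mb)$ samples. Taking $3^m\approx M$ gives the main result.

**Theorem 1.** Let Assumptions 1–3 hold and let $M\ge1$. Let $m$ be the largest admissible integer with $3^m\le3M$ and $m\le T$, and set

$$\eta=\frac{\epsilon}{344L},\qquad b=\Big\lceil\Big(\frac{11\sigma}{L\eta}\Big)^q\Big\rceil,\qquad J=\Big\lceil\frac{688T}m\Big\rceil .$$

Then Algorithm 1 satisfies $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$ and uses $O_p(T(n+MS))$ samples. Each agent broadcasts at most four vectors of $\mathbb R^d$ per round, and the number of rounds is

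$$O\left(\frac{T(1+\ln\kappa)}{1-\beta}+\frac{TD}{\ln(2M)}+D\right).\tag{2}$$

If $T\ge\ln n$, this is

$$O\left(\frac{T}{1-\beta}\Big(1+\ln\kappa+\frac{\ln n}{\ln(2M)}\Big)\right).$$

No bound on the dissimilarity of the $f_i$ enters the theorem, even inside a logarithm.

## 5 The Optimality and Discussion

We first give two lower bounds for a fixed network.

**Theorem 2.** Let $A$ satisfy Assumption 1, let $\ell\ge1$ be an integer, and let $\sigma\ge C\epsilon$. Suppose that an algorithm with $R$ rounds and $N$ samples solves the problem.

(a) Assume that for every $j$, at least $n/2$ agents $i$ satisfy $\operatorname{dist}(j,i)\ge\ell$. If $N\le MTS$ with $M\ge1$, and $T\ge C(q+\ln M)$, then

$$R\ge\frac{c\,T\ell}{q+\ln M}.$$

(b) Assume that two sets $\mathcal S_1,\mathcal S_2$, each of size at least $n/3$, satisfy $\operatorname{dist}(j,i)\ge\ell$ for all $j\in\mathcal S_1$ and $i\in\mathcal S_2$. If $T\ge C$, then $R\ge cT\ell$.

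Part (b) extends the two-group argument of [11, 13, 22] to all randomized algorithms. It cannot produce a factor $\ln n$, because any two large sets in an expander are close to each other. Part (a) needs only that most agents are far from any single agent.

The idea of part (a) is as follows. Each stage of the hard function hides a direction $u$. The oracle reveals $u$ rarely, and only in the form $u+w$, where the noise $w$ identifies the sampling agent. Averaging $k$ such answers leaves noise of size $k^{-1/2}$, and $O(\ln k)$ successive tensor squares make this residue dominant. An agent can start the next stage only if the residue was almost entirely removed or came from distant agents. A stage therefore uses $O_p(\ln 2M)$ of the $T$ available descent steps, and passing it takes either $\ell$ rounds or more than its share of the samples.

The next proposition provides suitable networks.

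**Proposition 1.** Let $\beta\in[1/2,1)$, $\kappa\ge1$ and $n\ge C\big(\frac{1+\ln\kappa}{1-\beta}\big)^2$. Among the networks on $n$ agents with parameters at most $\beta$ and $\kappa$, one satisfies the hypothesis of Theorem 2(a) with $\ell\ge\frac{c\ln n}{1-\beta}$. Another satisfies that of Theorem 2(b) with $\ell\ge\frac{c(1+\ln\kappa)}{1-\beta}$.

Let $R^*(M)$ be the least number of rounds that solves the problem with at most $MTS$ samples, in the worst case over networks on $n$ agents with parameters at most $\beta$ and $\kappa$.

**Theorem 3.** Let $n,\beta,\kappa$ be as in Proposition 1. Let $\epsilon$ be small enough that $T\ge C_p\ln n$ and $S\ge C_pn$. Then for every $M\ge C_p$,

$$R^*(M)=\Theta_p\left(\frac{L\Delta}{(1-\beta)\epsilon^2}\Big(1+\ln\kappa+\frac{\ln n}{\ln M}\Big)\right).$$

The guarantee of [20] is the endpoint $M=O_p(1)$ of this curve. The lower bound of [11] is the other endpoint. For bounded $\kappa$, it is reached exactly when $M=n^{\Omega(1)}$.

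These results have three limits of scope.

* Algorithm 1 uses knowledge of $A$ and a shared seed, and its agents select among incoming messages. DNSGD-PD only multiplies by $A$.
* As in [20], we count total samples and rounds. Algorithm 1 concentrates sampling on few agents at a time, so Theorem 1 does not claim a gain in parallel computing time.
* The hard instances have very high dimension. Their oracles are general unbiased vector oracles, as in the bounded-variance lower bound of [1].

## 6 Results for Undirected Networks

Suppose now that $A$ is also symmetric and positive semidefinite, so that $\kappa=1$. For this case, [20] uses Chebyshev acceleration to obtain $\tilde O(T/\sqrt{1-\beta})$ rounds. Let $R^*_{\rm und}(M)$ be the analogue of $R^*(M)$ for these networks.

**Theorem 4.** Under the conditions of Theorem 3 with $\kappa=1$,

$$\frac{c_pT\ln n}{\sqrt{1-\beta}\,\ln M}\le R^*_{\rm und}(M)\le C_p\min\left\{\frac{T\ln n}{\sqrt{1-\beta}},\ \frac T{1-\beta}+\frac{T\ln n}{\sqrt{1-\beta}\,\ln M}\right\}.$$

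Sample-optimal methods therefore need $\Theta_p(T\ln n/\sqrt{1-\beta})$ rounds in the worst case, a factor $\ln n$ above the lower bound of [22]. The two sides also match when $\ln M=O(\sqrt{1-\beta}\,\ln n)$. We have not determined the undirected trade-off for the remaining budgets.

## 7 Conclusion

We have determined, up to constants depending on $p$, how many rounds decentralized nonconvex optimization with heavy-tailed noise needs on row-stochastic networks for a given total sample budget. Multiplying the optimal budget by $M$ divides the $\ln n$ term by $\ln M$, and no algorithm gains more. It remains open whether the same trade-off is possible with the fixed weights $A$ alone, and whether it can be combined fully with Chebyshev acceleration.

## Appendix A. Supporting Lemmas

**Lemma 6.** For $\mathcal U,\mathcal V\subseteq[n]$ and $k\ge1$,

$$\Big|\sum_{i\in\mathcal U,\,j\in\mathcal V}\pi_i[A^k]_{ij}-\pi(\mathcal U)\pi(\mathcal V)\Big|\le\beta^k\sqrt{\pi(\mathcal U)\pi(\mathcal U^c)\pi(\mathcal V)\pi(\mathcal V^c)}.$$

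Consequently, (1) holds.

*Proof.* The expression inside the absolute value is $\langle \mathbf 1_{\mathcal U}-\pi(\mathcal U),A^k(\mathbf 1_{\mathcal V}-\pi(\mathcal V))\rangle_\pi$, and $A$ contracts mean-zero functions by the factor $\beta$. For singletons, the bound gives $[A^k]_{ij}>0$ whenever $\beta^k<\sqrt{\pi_i\pi_j}$. Now use $\min_i\pi_i\ge1/(n\kappa)$. ∎

**Lemma 7.** If $\xi_1,\dots,\xi_k$ are independent mean-zero vectors with $\mathbb E\|\xi_j\|^p\le\sigma^p$, then $\mathbb E\|\frac1k\sum_j\xi_j\|\le2\sigma k^{-1/q}$.

*Proof.* Symmetrization and Jensen's inequality give

$$\mathbb E\Big\|\sum_j\xi_j\Big\|\le2\,\mathbb E\Big(\sum_j\|\xi_j\|^2\Big)^{1/2}\le2\,\mathbb E\Big(\sum_j\|\xi_j\|^p\Big)^{1/p}\le2\sigma k^{1/p}.\qquad∎$$

**Lemma 8 (pipelined flooding [18]).** Suppose there are $h$ messages. In each round, every agent broadcasts one message that it holds and has not yet broadcast, if it has one. Then each message reaches all agents within distance $K$ of its source in $K+h$ rounds.

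*Proof.* Fix a message and a path $i_0,i_1,\dots$ from its source. We claim that by round $k+j$, agent $i_k$ has broadcast either this message or at least $j$ messages. This is clear for $k=0$ or $j=0$.

Otherwise, apply the claims for $(k-1,j)$ and $(k,j-1)$ at round $k+j-1$. If $i_k$ has broadcast exactly $j-1$ messages and not the fixed one, it holds a message that it has not broadcast. It therefore broadcasts another in round $k+j$. This proves the claim, and $j=h$ gives the lemma. ∎

## Appendix B. The Proofs of Results in Section 4

### B.1 The Proof of Lemma 1

We transport $\mu$ to $\pi$, mix with $A$, and transport back. For the general problem of steering distributions on a graph, see [5].

Let $k=K/3$, so that $\beta^k\sqrt\kappa\le1/3$. Let $(\nu,\nu')$ be either $(\mu,\pi)$ or $(\pi,\mu)$. We claim that $\nu$ and $\nu'$ have a coupling bounded entrywise by $\Gamma_{ij}=2\kappa\pi_i[A^k]_{ij}$. By the max-flow min-cut theorem, it suffices to show that

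$$\Gamma(\mathcal U\times\mathcal V)\ge\nu(\mathcal U)+\nu'(\mathcal V)-1=\nu(\mathcal U)\nu'(\mathcal V)-\nu(\mathcal U^c)\nu'(\mathcal V^c)$$

whenever the right side is positive. Since $n\pi_{\min}\,\mu\le\pi\le n\pi_{\max}\,\mu$, in that case

$$\pi(\mathcal U^c)\pi(\mathcal V^c)\le n\pi_{\max}\,\nu(\mathcal U^c)\nu'(\mathcal V^c)\le n\pi_{\max}\,\nu(\mathcal U)\nu'(\mathcal V)\le\kappa\,\pi(\mathcal U)\pi(\mathcal V).$$

Lemma 6 then gives $\Gamma(\mathcal U\times\mathcal V)\ge\frac43\kappa\,\pi(\mathcal U)\pi(\mathcal V)\ge\nu(\mathcal U)\nu'(\mathcal V)$, which proves the claim.

Draw $(i_0,i_k)$ from this coupling, and join the two points by an $A$-walk conditioned on its endpoints. The law of the path has density at most $2\kappa$ with respect to the stationary walk. Hence each $i_r$ has law at most $2\kappa\pi\le2\kappa^2/n$ entrywise.

Use $\Pr(i_r=j\mid i_{r-1}=i)$ as the $r$th transition matrix, with a self-loop when the condition has probability zero. These $k$ matrices are supported on the support of $A$, and each carries one marginal to the next.

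Let $E_1$ be their product for $(\mu,\pi)$, and $E_2$ their product for $(\pi,\mu)$. Set $W=E_1A^kE_2$, which is a product of $K$ matrices. Then $\mu^\top W=\mu^\top$, and all intermediate marginals satisfy the stated bound. By Jensen's inequality, $E_2:L^2(\mu)\to L^2(\pi)$ and $E_1:L^2(\pi)\to L^2(\mu)$ are mean-preserving contractions. Thus $W$ contracts mean-zero functions by the factor $\beta^k\le1/3$. ∎

### B.2 The Proof of Lemma 2

We may assume $\bar y=0$. Both constructions below satisfy $\Pr(\phi(i)=j)=W_{ij}$. Since $W$ is doubly stochastic, this gives the first part of (b). It also gives (a), because

$$\|PY\|^2_{\rm rms}=\tfrac12\|Y\|_{\rm rms}^2+\tfrac12\|WY\|_{\rm rms}^2\le\tfrac59\operatorname{dev}(Y)^2\le\tfrac9{16}\operatorname{dev}(Y)^2 .$$

It remains to prove (c) and the bound $\mathbb E\|\frac1n\sum_iy_{\phi(i)}\|^2\le\operatorname{dev}(Y)^2/m$.

*Case $3^m\le3K$.* Draw the values $\phi(i)$ independently. The second moment in question is at most $\operatorname{dev}(Y)^2/n$, and $m\le n$. At most $2\cdot3^{m-1}\le2K$ rows must be delivered, each over distance at most $K$. Lemma 8 gives (c).

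*Case $3^m>3K$.* Here $m\ge2$, so admissibility shows that $K$, $2m$ and $\kappa$ are all at most $n^{1/4}$. We use a voter model [7]. Draw all values $\phi_r(i)$ independently, with $\Pr(\phi_r(i)=j)=[B_r]_{ij}$, and set $\phi=\phi_K\circ\dots\circ\phi_1$.

Starting from $Y^K=Y$, perform the rounds $y^{r-1}_i=y^r_{\phi_r(i)}$ for $r=K,\dots,1$. Then $y_i^0=y_{\phi(i)}$. Each agent broadcasts one row per round for $\phi$ and one for $\phi'$. Rows that are not needed may be replaced by zero. This proves (c).

Let $\nu_r^\top=\mu^\top B_1\cdots B_r$. As $r$ decreases, $\nu_r^\top Y^r$ is a martingale that starts at $0$ and ends at $\frac1n\sum_iy_{\phi(i)}$. The rows of $Y^{r-1}$ are independent given $Y^r$, so the conditional variance of a step is at most

$$\sum_i\nu_{r-1}(i)^2\sum_j[B_r]_{ij}\|y_j^r\|^2\le\frac{2\kappa^2}n\sum_j\nu_r(j)\|y_j^r\|^2 .$$

The last sum has expectation $\operatorname{dev}(Y)^2$ for every $r$. The total variance is therefore at most $(2\kappa^2K/n)\operatorname{dev}(Y)^2\le\operatorname{dev}(Y)^2/m$. ∎

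### B.3 The Proof of Lemma 3

Let $e_1,e_2,e_3$ be the error norms of the three averages, and let $e_*$ be their median. The closest pair is at distance at most $2e_*$, and one of its members has error at most $e_*$. The returned vector thus has error at most $3e_*$.

Since $e_*^2\le e_1e_2+e_1e_3+e_2e_3$, independence and Lemma 7 bound the mean squared error by $27(2\sigma b^{-1/q})^2\le(11\sigma b^{-1/q})^2$. ∎

### B.4 The Proof of Lemma 4

The matrix $P_t$ is independent of the virtual process up to time $t$, so Lemma 2 applies conditionally. We have $\operatorname{dev}(X_0)=0$ and

$$\operatorname{dev}(X_{t+1})\le\|X_{t+1}-\mathbf 1(\bar x_t-\eta\bar u_t)\|_{\rm rms}\le\tfrac34(\operatorname{dev}(X_t)+\eta).$$

By induction, the right side is at most $3\eta$. It follows that $\|X_{t+1}-\mathbf 1\bar x_t\|_{\rm rms}\le4\eta$, which gives the bound on $\bar x_{t+1}-\bar x_t$. It also follows that $\|X_{t+1}-X_t\|_{\rm rms}\le7\eta$.

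By Lemma 3, each $g_{t,i}$ has root-mean-square error at most $L\eta$. Hence $\|G_{t+1}-G_t\|_{\rm rms}\le9L\eta$, and

$$\operatorname{dev}(V_{t+1})\le\tfrac34\operatorname{dev}(V_t)+9L\eta .$$

Since $\operatorname{dev}(V_0)=0$, we obtain $\operatorname{dev}(V_t)\le36L\eta$.

Averaging the update of $V$ gives

$$\bar v_t=\hat g+\bar g_t-\bar g_0+\sum_{s<t}\xi_s,\qquad \xi_s=\mu^\top P_sV_s-\bar v_s .$$

By Lemma 2(b), the $\xi_s$ are martingale differences with $\mathbb E\|\xi_s\|^2\le(36L\eta)^2/m$. Their sum has expected norm at most $36L\eta$. Lemma 7, Lemma 3 and smoothness give

$$\mathbb E\|\hat g-\nabla f(z_e)\|\le L\eta,\qquad \mathbb E\|\bar g_0-\nabla f(z_e)\|\le L\eta,\qquad \mathbb E\|\bar g_t-\nabla f(\bar x_t)\|\le4L\eta .$$

Thus $\mathbb E\|\bar v_t-\nabla f(\bar x_t)\|\le42L\eta$. Adding $\operatorname{dev}(V_t)$ completes the proof. ∎

### B.5 The Proof of Lemma 5

The conditional mean of $\bar x_{t+1}$ is $\bar x_t-\eta\bar u_t$. We use the inequality $\langle a,v/\|v\|\rangle\ge\|a\|-2\|a-v\|$ from [9], which also holds for $v=0$ under our convention. With smoothness and Lemma 4, it yields

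$$\mathbb Ef(\bar x_{t+1})\le\mathbb Ef(\bar x_t)-\eta\,\mathbb E\|\nabla f(\bar x_t)\|+(156+8)L\eta^2 .$$

The agent $I$ is uniform and independent of the virtual process. Hence $x_{t,I}-\bar x_t$ has conditional mean zero and second moment at most $9\eta^2$. Therefore

$$\mathbb Ef(z_{e+1})\le\mathbb Ef(\bar x_m)+\tfrac92L\eta^2,\qquad \mathbb E\|\nabla f(x_{t,I})\|\le\mathbb E\|\nabla f(\bar x_t)\|+3L\eta .$$

Summing over $t<m$ proves the lemma. ∎

### B.6 The Proof of Theorem 1

Summing Lemma 5 over the epochs gives

$$\mathbb E\|\nabla f(\hat x)\|\le\frac{\Delta}{\eta Jm}+172L\eta\le\epsilon .$$

Since $|\mathcal A_t|\le3^{m-t}$, an epoch uses at most $n+5\cdot3^mb$ samples. We have $3^m\le3\min\{n,M\}$, $b\le1+3784^qS$ and $J\le689T/m$. The total is therefore $O_p(T(n+MS))$.

Apply Lemma 2(c) to the rows $(x_{t,j}-\eta u_{t,j},\,v_{t,j})$. Each message then contains at most four vectors, and the number of rounds is at most

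$$J(3D+3mK)+D=O(TK+TD/m+D).$$

If $\kappa>n^{1/4}$, then $D=O(K)$ by (1), and (2) follows. Otherwise, the maximality of $m$ gives $m\ge c\min\{\ln(2M),\ln(2n),T\}$. Since $D/\ln(2n)=O(K)$ by (1), we again obtain (2). The last assertion follows from (1) and (2). ∎

## Appendix C. The Proofs of Results in Section 5

We take $x_0=0$. Symbols introduced in this appendix are independent of those in Algorithm 1.

### C.1 A Chain of Cones

Fix smooth nondecreasing functions $\chi$ and $\psi$ such that

* $\chi=0$ on $(-\infty,2]$ and $\chi=1$ on $[3,\infty)$;
* $\psi=0$ on $(-\infty,1]$, $\psi'\ge1$ on $[2,3]$, and $\psi$ is constant on $[4,\infty)$.

Fix also a smooth, concave, nondecreasing $\varphi$ that equals the identity on $[0,1]$ and is constant on $[2,\infty)$. Define $\theta_\rho(y)=\rho\,\varphi(\|y\|/\rho)\,y/\|y\|$. This map is the identity on the ball of radius $\rho$, and $\|\theta_\rho\|\le2\rho$. In every dimension, its Jacobian $\theta'_\rho$ is symmetric, has operator norm at most $1$, and is $O(1/\rho)$-Lipschitz.

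Let $\mathcal Y=\mathcal Y_1\oplus\dots\oplus\mathcal Y_B$ be a sum of Euclidean spaces. Each block carries a closed convex cone $\mathcal C_s$ in which all inner products are nonnegative. Let $y_s^+$ be the projection of $y_s$ onto $\mathcal C_s$, and put $r_s=\|y_s^+\|$ and $\hat y_s=y_s/\|y_s\|$.

A *link* $\Lambda_{s,i}$ is a smooth map from the unit ball of $\mathcal Y_{s-1}$ to $\mathcal C_s$. We require that $\|\Lambda_{s,i}\|\le1$, that its first two derivatives are universally bounded, and that $\bar\Lambda_s=\frac1n\sum_i\Lambda_{s,i}$ has norm at least $1/3$ on the unit sphere. Define

$$H_i(y)=\sum_{s=1}^B\Big[C_0\,\psi(r_s)+12\,\chi(r_{s-1})\big\langle\theta_{15}(y_s),\Lambda_{s,i}(\hat y_{s-1})\big\rangle\Big],\qquad H=\frac1n\sum_iH_i .$$

Here $\chi(r_0)$ means $1$ and $\Lambda_{1,i}$ is constant. A link term is zero when $\chi(r_{s-1})=0$.

**Lemma 9.** There are universal $C_0,C_1$ such that $|H_i|\le C_1B$, $\|\nabla H_i\|\le C_1\sqrt B$, and $\nabla H_i$ is $C_1$-Lipschitz. Moreover, $\|y-\nabla H(y)\|\ge1$ whenever $\|y_B\|<3$.

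*Proof.* The gradient of $r_s^2$ is $2y_s^+$, which is Lipschitz. Hence $\psi(r_s)$ and $\chi(r_s)$ are bounded and have bounded Lipschitz gradients. Normalization is used only where $\|y_{s-1}\|\ge2$. Each link term therefore has its value, gradient and gradient Lipschitz constant bounded by a universal $C'$, which does not depend on $C_0$. Each block occurs in at most three terms, which gives the first assertions.

Take $C_0=2C'+4$ and suppose that $\|y-\nabla H(y)\|<1$. No $r_s$ lies in $(2,3)$, since otherwise

$$\langle\nabla_sH(y)-y_s,\;y_s^+/r_s\rangle\ge C_0-2C'-3=1 .$$

Now suppose that $\chi(r_{s-1})=1$ and $r_s\le2$. The outgoing link term then has zero gradient. Writing $\bar\Lambda=\bar\Lambda_s(\hat y_{s-1})\in\mathcal C_s$, we obtain

$$y_s=\lambda y_s^++12\,\theta_{15}'(y_s)\bar\Lambda+e,\qquad \lambda\ge0,\quad\|e\|<1 .$$

The vector $y_s-y_s^+$ is orthogonal to $y_s^+$. Taking the inner product with it gives $\|y_s-y_s^+\|\le13$. Hence $\|y_s\|\le15$, and $\theta_{15}'(y_s)$ is the identity. Since $\langle y_s^+,\bar\Lambda\rangle\ge0$, we get

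$$r_s\ge\langle y_s,\bar\Lambda/\|\bar\Lambda\|\rangle\ge12\|\bar\Lambda\|-1\ge3,$$

a contradiction. Thus $\chi(r_{s-1})=1$ implies $r_s\ge3$. By induction, $\|y_B\|\ge r_B\ge3$. ∎

### C.2 A Reduction for Randomized Algorithms

Fix an algorithm with $R$ rounds and $N$ samples. Give each agent $N$ *slots* for oracle calls in each period. Order the slots by period, then by agent, then by position.

Write $j\prec k$ if slot $j$ comes earlier and the difference of the periods is at least the distance from the agent of $j$ to the agent of $k$. This relation is transitive. Whether $k$ is used, and its query $x_k$, depend only on the seed and on the answers in slots $j\prec k$. Put $x_k=0$ for unused slots. Add a final slot "out", above all others, whose query is one agent's output $\hat x$. Let $Q$ be the number of slots and $Z=8Q^2$.

An oracle sample is a triple $\omega=(a,\varsigma,\iota)$ of independent variables. The *label* $a$ is uniform on $[Z]$, $\varsigma$ is a uniform sign, and $\iota$ is Bernoulli with mean $\alpha$. Each slot receives an independent sample $\omega_k$. Let $h_i(y;\omega)$ be an unbiased estimator of $\nabla H_i(y)$. Let the *mask* $\zeta\in\mathbb R^Z$ be $\varsigma$ times the $a$th basis vector.

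Extend $H_i$ and $h_i$ to $\mathbb R^{d_0}=\mathcal Y\oplus\mathbb R^Z$ by ignoring the second component of the argument. Let $U$ consist of the first $d_0$ columns of a Haar-distributed orthogonal matrix $O$ of order $d$. With $\rho=C_1\sqrt B+1$, define the losses and their oracles by

$$f_i(x)=\tfrac12\|x\|^2-H_i(U^\top\theta_\rho(x)),\qquad g_i(x;\omega)=x-\theta_\rho'(x)\,U\big(h_i(U^\top\theta_\rho(x);\omega)+\zeta\big).$$

By Lemma 9, each $f_i$ is $C_2$-smooth for a universal $C_2$, and $f(0)-\inf f\le2C_1B$. The oracle is unbiased, and its error is at most $\|h_i-\nabla H_i\|+1$.

Write $\delta(y,\mathcal V)$ for the Euclidean distance from $y$ to a subspace $\mathcal V$.

**Lemma 10.** Attach to each slot a subspace $\mathcal V_k\subseteq\mathcal Y$, which may depend on the whole run. Suppose the following hold whenever all labels are distinct.

1. If $j\prec k$, then $\mathcal V_j\subseteq\mathcal V_k$.
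2. If $k$ is a used slot of agent $i$ and $\delta(y,\mathcal V_k)\le1/10$, then $\delta(h_i(y;\omega_k),\mathcal V_k)\le C\,\delta(y,\mathcal V_k)$.

Suppose also that $\mathcal V_{\rm out}\perp\mathcal Y_B$ with probability at least $7/8$. Then $\mathbb E\|\nabla f(\hat x)\|\ge3/4$ for all sufficiently large $d$.

*Proof.* Put $x_j'=\theta_\rho(x_j)$. Let $h_j$ be the value of the estimator in slot $j$, with $h_j=0$ if the slot is unused. The vector $U(h_j+\zeta_j)$ and the query determine the answer.

Fix $k$, the seed and all samples. Go through the slots $j\preceq k$ in order, revealing first $O^\top x_j'$ and then $U(h_j+\zeta_j)$. By transitivity of $\prec$, each step applies $O$ or $O^\top$ to a vector determined by earlier observations. By induction, $O$ is conditionally fixed on the subspace revealed so far and is a uniform isometry between the orthogonal complements. This is the usual conditioning property of Haar matrices, used for example in [17].

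Let $e_j$ be the normalized component of $x_j'$ orthogonal to all earlier vectors $x'$ and $U(h+\zeta)$ in this list. Put $e_j=0$ if that component vanishes. The nonzero $e_j$ are orthonormal. For each of them, $O^\top e_j$ is conditionally uniform on the unit sphere of a subspace of dimension at least $d-2Q$. Hence $\mathbb E\|U^\top e_j\|^2\le d_0/(d-2Q)$.

Fix $\tau\in(0,1/2]$. For large $d$, Markov's inequality and a union bound give $\sum_{j\preceq k}\|U^\top e_j\|^2\le\tau^2$ for all $k$, with probability at least $15/16$. The labels are distinct with probability at least $15/16$. Assume that both events occur.

By construction,

$$x_k'=e+\sum_{j\prec k}\lambda_jU(h_j+\zeta_j)$$

for some $e$ in the span of the $e_j$, and $\|U^\top e\|\le\tau\|e\|$. Projecting onto the orthogonal complement of the range of $U$ gives $\sqrt{1-\tau^2}\,\|e\|\le2\rho$. Thus $\|U^\top e\|\le4\rho\tau$. The masks are orthonormal and orthogonal to $\mathcal Y$, so $|\lambda_j|\le2\rho+4\rho\tau\le4\rho$.

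Let $\delta_k$ be the distance from the $\mathcal Y$-component of $U^\top x_k'$ to $\mathcal V_k$. As long as the earlier distances are at most $1/10$, conditions 1 and 2 give

$$\delta_k\le4\rho\tau+4\rho C\sum_{j\prec k}\delta_j .$$

Choose $\tau$ with $4\rho\tau(1+4\rho C)^Q\le1/10$. By induction, $\delta_k\le1/10$ for all $k$.

With probability at least $3/4$, the last block of $U^\top\theta_\rho(\hat x)$ therefore has norm at most $1/10$. If $\|\hat x\|\le\rho$, Lemma 9 then gives $\|\nabla f(\hat x)\|\ge1$. If $\|\hat x\|>\rho$, then $\|\nabla f(\hat x)\|\ge\rho-C_1\sqrt B=1$. ∎

**Rescaling.** When Lemma 10 applies, its conclusion holds for some fixed $U$. Replace $f_i(x)$ by $\frac{4C_2\epsilon^2}Lf_i\big(\frac{Lx}{2C_2\epsilon}\big)$, reading the algorithm in the corresponding units. Gradients and oracle answers are multiplied by $2\epsilon$. Assumption 2 holds if $B\le c_0T$, where $c_0=1/(8C_1C_2)$. Assumption 3 holds if, for all $i$ and $y$,

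$$2\epsilon\Big(1+\big(\mathbb E\|h_i(y;\omega)-\nabla H_i(y)\|^p\big)^{1/p}\Big)\le\sigma .\tag{3}$$

The output then has expected gradient norm at least $3\epsilon/2$, so the algorithm does not solve the problem.

### C.3 The Proof of Theorem 2(a)

**The functions.** Let $m\ge3$ and $J$ be integers chosen below. Let $E_0$ have an orthonormal basis consisting of a vector $u$ and *marks* $w_{j,a}$, where $j\in[n]$ and $a\in[Z]$. For $1\le s\le m$, let $E_s=E_{s-1}\otimes E_{s-1}$, viewed as the square matrices over $E_{s-1}$.

The basis vectors of $E_m$ are words of length $2^m$ in $u$ and the marks. If the first mark in a word is $w_{j,a}$, call $j$ its *owner*. Let $\Pi_i$ be the coordinate projection onto the word $u^{\otimes2^m}$ and all words whose owner $j$ satisfies $\operatorname{dist}(j,i)\ge\ell$.

By hypothesis, $\frac1n\sum_i\|\Pi_iz\|^2\ge1/2$ for every unit vector $z$. Each summand is at most $1$, so

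$$\|\Pi_iz\|^2\ge1/4\quad\text{for at least $n/3$ agents } i.\tag{4}$$

The chain has $J$ stages. Stage $t$ consists of the blocks $y_{t,s}\in E_s$, $0\le s\le m$, so $B=J(m+1)$.

* For $s\ge1$, the cone is the set of symmetric positive semidefinite matrices, and the incoming link is $\Lambda(z)=zz^\top$.
* For $s=0$, the cone is the ray through $u$. The incoming link is $\Lambda_i(z)=\chi(12\|\Pi_iz\|^2)\,u$ if $t>1$, and the constant $u$ if $t=1$.

By (4), the requirements of Section C.1 hold.

**The oracle.** Let $u_t$ be the copy of $u$ in block $(t,0)$. Write $\theta_{15}(y)=\vartheta(y)y$ with scalar $\vartheta$. Put $\Gamma_{1,i}=1$, and $\Gamma_{t,i}=\chi(r_{t-1,m})\,\chi(12\|\Pi_i\hat y_{t-1,m}\|^2)$ for $t>1$. Define

$$c_{t,i}(y)=C_0\psi'(r_{t,0})+12\,\Gamma_{t,i}\,\vartheta(y_{t,0})+12\,\chi'(r_{t,0})\big\langle\theta_{15}(y_{t,1}),\hat y_{t,0}\hat y_{t,0}^\top\big\rangle,$$

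$$b_i(y)=\nabla H_i(y)-\sum_tc_{t,i}(y)\,u_t .$$

The coefficient $c_{t,i}$ collects the explicit multiples of $u_t$ in the gradient. It is bounded and Lipschitz with universal constants, and it depends on at most three consecutive blocks. Hence $b_i$ is Lipschitz with a universal constant.

Let $t^*$ be the largest $t$ with $c_{t,i}(y)\ne0$, or $t^*=1$ if there is none. Define

$$h_i(y;\omega)=\nabla H_i(y)+c_{t^*,i}(y)\Big(\frac\iota\alpha(u+\varsigma w_{i,a})-u\Big),$$

where the last vector is placed in block $(t^*,0)$. This estimator is unbiased, and its error in $L^p$ is $O(\alpha^{-1/q})$. Thus (3) holds with $\alpha=C_3^q/S$ for a universal $C_3\ge1$. The assumption $\sigma\ge C\epsilon$ ensures $\alpha\le1$.

**The subspaces.** Call a used slot a *success* if its sample has $\iota=1$. If a slot lies in period $r$ and comes after $\nu$ successes in the linear order, define its *phase* as

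$$t=1+\lfloor r/\ell\rfloor+\lfloor\nu/2^{m-3}\rfloor .$$

A phase contains at most $2^{m-3}$ successes, and its periods differ by less than $\ell$.

Let $k$ be a slot of agent $i$ in phase $t\le J$. Let $V^{(0)}$ be the span of the vectors $u+\varsigma_jw_{i_j,a_j}$ over the successes $j\preceq k$ of phase $t$, where $i_j$ is the agent of slot $j$. Put $V^{(s)}=V^{(s-1)}\otimes V^{(s-1)}$.

The space $\mathcal V_k$ consists of all $y$ that are arbitrary in the stages before $t$, satisfy $y_{t,s}\in V^{(s)}$ for every $s$, and vanish in later stages. If $t>J$, put $\mathcal V_k=\mathcal Y$. Let $\mathcal V_{\rm out}$ be the sum of all these spaces. Condition 1 of Lemma 10 follows from the transitivity of $\prec$.

**Later stages stay closed.** Suppose that the labels are distinct, and that $V^{(0)}$ has $\nu'\le2^{m-3}$ generators. Their Gram matrix is $I+\mathbf 1\mathbf 1^\top$, so the projection of $u$ onto $V^{(0)}$ has squared norm $\nu'/(\nu'+1)$.

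Every generator comes from an agent $i_j$ with $\operatorname{dist}(i_j,i)<\ell$. Thus $\Pi_i$ annihilates every marked word that occurs in $V^{(m)}$. For $z\in V^{(m)}$, it follows that

$$\|\Pi_iz\|=|\langle z,u^{\otimes2^m}\rangle|\le\Big(\frac{\nu'}{\nu'+1}\Big)^{2^{m-1}}\|z\|\le \exp(-2)\,\|z\|.$$

Now let $\delta(y,\mathcal V_k)\le1/10$. Either $\|y_{t,m}\|\le2$, or $\|\Pi_i\hat y_{t,m}\|\le\exp(-2)+1/20<1/5$. In both cases, $\Gamma_{t+1,i}$ and its gradient vanish at $y$. All later blocks have norm at most $1/10$. Therefore $c_{t',i}(y)=0$ for every $t'>t$.

If $c_{t,i}(y)\ne0$, then $t^*=t$, and the estimator replaces $u_t$ by zero or by a multiple of a generator of $V^{(0)}$. All other terms of $h_i-b_i$ lie in earlier stages. Consequently,

$$h_i(y;\omega_k)-b_i(y)\in\mathcal V_k.\tag{5}$$

**The map $b_i$ preserves $\mathcal V_k$.** Let $y\in\mathcal V_k$. By the preceding step, $b_i(y)$ vanishes after stage $t$, and the link leaving stage $t$ contributes nothing. Differentiation shows that block $(t,s)$ of $b_i(y)$ is a linear combination of

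$$y_{t,s},\qquad (y_{t,s+1}+y_{t,s+1}^\top)\,y_{t,s}\ \ (s<m),\qquad y_{t,s-1}y_{t,s-1}^\top\ \ (s\ge1),\qquad y_{t,s}^+\ \ (s\ge1).$$

For $s\ge1$, the space $V^{(s)}$ consists of the matrices whose row and column spaces lie in $V^{(s-1)}$. Also, $y_{t,s}^+$ is the positive part of the symmetrization of $y_{t,s}$. Thus all the listed vectors lie in $V^{(s)}$, and $b_i(y)\in\mathcal V_k$.

Since $b_i$ is Lipschitz, this and (5) prove condition 2 of Lemma 10.

**Counting phases.** The decision to use a slot is independent of its sample. The expected number of successes is therefore at most $\alpha N\le C_3^qMT$. With probability at least $7/8$, there are at most $8C_3^qMT$ successes.

Let $m\ge3$ be the least integer with $2^{m-3}/(m+1)\ge64C_3^qM/c_0$, so that $m=O(q+\ln M)$. Let $J=\lfloor c_0T/(m+1)\rfloor$. The assumption on $T$ ensures $J\ge8$, and then $8C_3^qMT/2^{m-3}\le J/4$.

Suppose $R\le J\ell/2$. With probability at least $7/8$, every phase is then at most $1+J/2+J/4<J$, so $\mathcal V_{\rm out}\perp\mathcal Y_B$. By Lemma 10 and rescaling, the algorithm does not solve the problem. Hence $R>J\ell/2\ge cT\ell/(q+\ln M)$. ∎

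### C.4 The Proof of Theorem 2(b)

Take $B=\lfloor c_0T\rfloor$ one-dimensional blocks with cone $[0,\infty)$. Let $\Lambda_{s,i}$ be the indicator of $i\in\mathcal S_1$ for even $s$, and of $i\in\mathcal S_2$ for odd $s$. Put $h_i=\nabla H_i$, so that (3) holds.

Consider a slot $k$ of agent $i$ in period $(t-1)\ell+r$, where $0\le r<\ell$. If some $j\in\mathcal S_1$ has $\operatorname{dist}(j,i)\le r$, let $\mathcal V_k$ be the span of the first $2t$ coordinates. Otherwise use the first $2t-1$. Both counts are capped at $B$. Condition 1 of Lemma 10 follows from the triangle inequality.

In the first case $i\notin\mathcal S_2$, so $\Lambda_{2t+1,i}=0$. In the second case $i\notin\mathcal S_1$, so $\Lambda_{2t,i}=0$. The Lipschitz map $\nabla H_i$ therefore preserves $\mathcal V_k$, which gives condition 2.

All these spaces lie in the span of the first $2+2\lfloor R/\ell\rfloor$ coordinates. By Lemma 10, solving the problem requires $2+2R/\ell\ge B$. ∎

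### C.5 The Proof of Proposition 1

Put $\gamma=1-\beta$. Let $F$ be a nonnegative combination of directed cycles, and let the masses $w_i>0$ satisfy $w_i\ge2\sum_jF_{ij}$. Set $a_{ij}=F_{ij}/w_i$ for $j\ne i$, and choose the diagonal to make $A$ row-stochastic. Then $a_{ii}\ge1/2$ and $\pi\propto w$. For every $y\in\mathbb R^n$,

$$\sum_iw_i\big(y_i^2-[Ay]_i^2\big)=\frac12\sum_{i,j,j'}w_ia_{ij}a_{ij'}(y_j-y_{j'})^2\ge\frac12\sum_{i,j}F_{ij}(y_i-y_j)^2 .$$

Suppose that for all $y$,

$$\sum_{i,j}F_{ij}(y_i-y_j)^2\ge c\gamma\min_\lambda\sum_iw_i(y_i-\lambda)^2.\tag{6}$$

Then $A$ is irreducible and contracts mean-zero functions by the factor $\exp(-c\gamma/4)$. A fixed power of $A$ has contraction factor at most $\exp(-2\gamma)\le\beta$. Taking this power preserves the skewness and divides distances by at most a constant. It therefore suffices to verify (6) and the distance bounds.

**The first network.** For every sufficiently large $n'$, there is a $4$-regular graph $\mathcal H$ on $n'$ vertices whose Laplacian has spectral gap at least $1/2$ [6]. Let $h=\lceil1/\gamma\rceil\le\sqrt n$ and $n'=\lfloor n/h\rfloor$. Divide the agents into groups $(v,1),\dots,(v,h_v)$, one for each vertex $v$ of $\mathcal H$, with $h\le h_v\le2h$. Take $w_i=1$ and the following cycles:

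* $(v,1)\to\dots\to(v,s)\to(v,1)$, with weight $1/(14h)$, for every $v$ and $s\le h_v$;
* the same cycle for $s=h_v$, with additional weight $1/14$;
* for each edge $vv'$ of $\mathcal H$, the cycle that runs through all of group $v$ and then all of group $v'$, with weight $1/14$.

Each row sum of $F$ is at most $1/2$. The left side of (6) is at least a constant multiple of

$$\frac1h\sum_{v,s}(y_{v,s}-y_{v,1})^2+\sum_v(y_{v,h_v}-y_{v,1})^2+\sum_{v\sim v'}(y_{v,h_v}-y_{v',1})^2 .$$

The last two sums control $\sum_{v\sim v'}(y_{v,1}-y_{v',1})^2$, and hence $\min_\lambda\sum_v(y_{v,1}-\lambda)^2$. Together with the first sum and $h_v\le2h$, this proves (6).

A walk takes at least $h$ steps between consecutive changes of group. For each $j$, at most $2h\cdot5^{1+\ell/h}$ agents $i$ therefore satisfy $\operatorname{dist}(j,i)<\ell$. For $\ell=\lfloor h\ln n/8\rfloor$ and $n\ge C$, this number is at most $n/2$.

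**The second network.** We use a layered chain that advances slowly and resets to its start, in the spirit of the example in [11]. Let $h=\lceil(1+\ln\kappa)/\gamma\rceil\le n$. Split $[n]$ into $h$ consecutive layers whose sizes differ by at most one. Give each agent of layer $s$ the mass $\kappa^{-s/h}$, so that the skewness is at most $\kappa$.

For an agent $i$ in layer $s\ge2$, consider the cycle $i_1\to\dots\to i_{s-1}\to i\to i_1$, where $i_l$ is uniform in layer $l$. For $s=1$, use $i_1\to i\to i_1$. Add the average of this random cycle to $F$ with weight $\gamma w_i/30$. Layer sizes differ by a factor of at most $2$, so

$$\sum_jF_{ij}\le\frac{\gamma w_i}{10}\sum_{a=0}^{h-1}\kappa^{-a/h}\le\frac{\gamma w_i}{10}\Big(1+\frac{2h}{1+\ln\kappa}\Big)\le\frac{w_i}2 .$$

The edges $i\to i_1$ give (6), with $\lambda$ equal to the mean of $y$ on the first layer.

One step of a walk increases the agent index by at most $4n/h$. Let $\mathcal S_2$ be the first $\lceil n/3\rceil$ agents and $\mathcal S_1$ the last $\lceil n/3\rceil$. Their indices differ by at least $n/4$. Hence $\operatorname{dist}(j,i)\ge h/16$ for $j\in\mathcal S_1$ and $i\in\mathcal S_2$. ∎

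### C.6 The Proof of Theorem 3

For the upper bound, apply Theorem 1 with $M$ divided by a suitable constant depending on $p$. Since $S\ge n$, the algorithm then uses at most $MTS$ samples.

Theorem 2(b) and Proposition 1 give $R^*(M)\ge cT(1+\ln\kappa)/(1-\beta)$, which suffices when $M>n$. When $M\le n$, Theorem 2(a) also applies and gives $R^*(M)\ge c_pT\ln n/((1-\beta)\ln M)$. The larger of the two bounds is at least half their sum. ∎

## Appendix D. The Proof of Theorem 4

Put $\gamma=1-\beta$. There is a Chebyshev polynomial in $A$, of degree $O(\ln n/\sqrt\gamma)$, whose spectral distance from $\mathbf 1\mu^\top$ is less than $1/n$. All its entries are positive, so $D=O(\ln n/\sqrt\gamma)$. The second upper bound now follows from (2).

For the first upper bound, take $m=1$. Then $z_{e+1}=z_e-\eta\hat g/\|\hat g\|$ regardless of the random maps, so the communication in step 4 can be omitted. The algorithm uses $O(TD)$ rounds.

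For the lower bound, let $h=\lceil\gamma^{-1/2}\rceil$ and take the graph $\mathcal H$ of Section C.5 on $\lfloor n/(2h)\rfloor$ vertices. Subdivide its edges into paths of lengths between $h$ and $2h$, so that the resulting graph has exactly $n$ vertices. Let $F$ be one eighth of its adjacency matrix, and let $w_i=1$. The associated matrix $A$ is symmetric and positive semidefinite, as are its powers.

Let $\mathcal E$ be the sum of $(y_i-y_j)^2$ over the edges of the subdivided graph. Let $\lambda$ be the mean of $y$ over the original vertices. The Cauchy–Schwarz inequality along each path and the spectral gap of $\mathcal H$ give

$$\sum_{v\in\mathcal H}(y_v-\lambda)^2\le Ch\,\mathcal E,\qquad \sum_i(y_i-\lambda)^2\le Ch^2\mathcal E+Ch\sum_{v\in\mathcal H}(y_v-\lambda)^2 .$$

Thus (6) holds. A ball of radius $\ell$ has $O(h\,5^{\ell/h})$ vertices, and $h\le\sqrt n$. After taking a fixed power of $A$ as in Section C.5, the hypothesis of Theorem 2(a) holds with $\ell\ge c\ln n/\sqrt\gamma$. This proves the lower bound for $M\le n$.

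For $M>n$, it suffices to show that $R^*_{\rm und}(M)\ge cT/\sqrt\gamma$. Split $[n]$ into $h$ consecutive layers whose sizes differ by at most one. Take $w_i=1$, and put $F_{ij}=h/(12n)$ when $i$ and $j$ lie in the same or adjacent layers. Each row sum is at most $1/2$, so $A$ is again symmetric and positive semidefinite.

Let $\bar y_s$ be the mean of $y$ on layer $s$. The left side of (6) is at least a constant multiple of

$$\sum_s\sum_{i\text{ in layer }s}(y_i-\bar y_s)^2+\frac nh\sum_{s<h}(\bar y_{s+1}-\bar y_s)^2 .$$

By the Cauchy–Schwarz inequality, this is at least $ch^{-2}\sum_i(y_i-\bar y_1)^2$, so (6) holds. As in Section C.5, the first and last $\lceil n/3\rceil$ agents are at distance at least $h/16$. Taking a fixed power of $A$ and applying Theorem 2(b) completes the proof. ∎
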